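# Design-based bias of high-dimensional variance estimators under complex sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of covariates is proportional to the sample size, the usual variance estimators of the generalized regression estimator are biased. Their bias has so far been determined under Bernoulli sampling and a homoscedastic linear model. We determine it for a fixed population, with no model for the survey variable, under unequal probability designs that may be clustered, finely stratified and multistage. Under a delocalization condition on the covariates, we obtain the design variance and the limits of the Taylor, g-weighted, jackknife and leave-one-out variance estimators, with errors of order $n^{-3/2+o(1)}$. The known bias factors are recovered in a special case. Elsewhere the existing corrections can fail, and the jackknife bias can be negative. We give an adjusted estimator that is consistent throughout.

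**Key words:** Cluster sampling; Design-based inference; Generalized regression estimator; Jackknife; Leverage; Unequal probability sampling.

## 1 Introduction

Auxiliary variables usually enter survey estimation through the generalized regression (GREG) estimator (Särndal et al., 1992). With few covariates, its variance can be estimated under a complex design whether or not the working model is true. This article concerns the regime in which the number of covariates $p$ is a non-negligible fraction $\kappa$ of the sample size $n$.

Eustache, Dagdoug and Haziza (2025, Result 4.1 and Corollary 4.1) showed that linearization then underestimates the variance, while the jackknife overestimates it; see El Karoui and Purdom (2018) for independent data. They assume Bernoulli sampling and a homoscedastic linear model. Their explicit factors also need a hypothesis, (H1S), that all leverages approach $\kappa$. Bouhadra and Dagdoug (2026) proved (H1S) for Gaussian covariates, and showed that the leave-one-out variance estimator is then asymptotically unbiased. They keep the same model and design. Both articles compare model expectations, and both leave unequal probabilities open.

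The closest design-based results concern other questions. Lei and Ding (2021) and Song (2025) study regression adjustment with $p=o(n)$. Lu et al. (2023) allow $p\asymp n$, but replace the sample Gram matrix by the population one. Niu et al. (2025, 2026) study independent row sampling in numerical linear algebra.

We make three contributions. (i) We obtain the design variance and the limits of four variance estimators with no outcome model, for any design made of independent blocks with bounded sample sizes. Selections and covariates may be strongly dependent within a block. (ii) We show that the existing corrections can fail because of misspecification, clustering or unequal probabilities. (iii) We construct a consistent estimator. The price is a delocalization condition on the covariates, which we verify for Gaussian frames with within-block correlation, and a bound on the census residuals.

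The population is $U=\{1,\dots,N\}$. The vector $y$ and the full-rank $N\times p$ matrix $X$ are fixed. The latter has rows $x_k^\top$, contains the intercept, and has column totals $t_x$. The sample $S$ has indicators $I_k$ and inclusion probabilities $\pi_k,\pi_{kl}$. We put $n=\sum_k\pi_k$, $f=n/N$, $\kappa=p/n$ and $\delta=n^{-1/2}$. The positive constants $c,C$ may change from line to line.

## 2 Linear prediction in complex surveys

### 2.1 Model-assisted estimation

Let $W=\operatorname{diag}(fI_k/\pi_k)$, $A=X^\top WX$ and $\widehat\beta=A^{-1}X^\top Wy$. The GREG estimator of the population mean is $\widehat\mu_{greg}=t_x^\top\widehat\beta/N$. Its residuals, g-weights and leverages are
$$\widehat\epsilon=y-X\widehat\beta,\qquad g=fXA^{-1}t_x,\qquad h_{kk}=(XA^{-1}X^\top W)_{kk}.$$
The estimators $\widehat V_{\rm tay},\widehat V_g,\widehat V_{\rm jack},\widehat V_{\rm loo}$ have the form
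$$\widehat V=\frac1{N^2}\sum_{k,l\in S}\frac{\pi_{kl}-\pi_k\pi_l}{\pi_{kl}}\,\frac{z_k}{\pi_k}\frac{z_l}{\pi_l},\qquad z_k=\widehat\epsilon_k,\quad g_k\widehat\epsilon_k,\quad \frac{g_k\widehat\epsilon_k}{1-h_{kk}},\quad \frac{\widehat\epsilon_k}{1-h_{kk}},\tag{1}$$
respectively. We omit the factor $1-(N\pi_k)^{-1}=1+O(1/n)$ of the generalized jackknife, which affects none of the results.

Since $A$ can be singular, the design variance $\mathbb V_p(\widehat\mu_{greg})$ is taken conditionally on $\mathcal E=\{A\succeq X^\top X/N\}$. We prove that this event is overwhelmingly likely.

### 2.2 An equivalent census fit

Partition $U$ into blocks $U_i$, and write $k\sim l$ for units of the same block. Let $X_i$ hold the rows of block $i$, and let $A_{-i}$ be $A$ without that block.

Fix a block-diagonal matrix $Q\succeq0$. Its block $Q_i$ is a deterministic guess for $X_iA_{-i}^{-1}X_i^\top$. For a block-diagonal weight matrix $\omega\succeq0$, define
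$$F_\omega=\mathbf I+Q\omega,\quad K_\omega=\omega F_\omega^{-1},\quad A_\omega=X^\top\omega X,\quad \beta_\omega=A_\omega^{-1}X^\top\omega y,$$
$$G_\omega=F_\omega XA_\omega^{-1}X^\top F_\omega^\top-F_\omega Q,\qquad u_\omega=fF_\omega XA_\omega^{-1}t_x,\qquad v_\omega=F_\omega(y-X\beta_\omega).$$
The matrices $K_\omega$ and $G_\omega$ are symmetric, and $F_\omega^{-1}=\mathbf I-QK_\omega$.

The matrix $K:=K_W$ equals $(W_S^{-1}+Q_S)^{-1}$ on $S\times S$ and vanishes elsewhere. Put
$$\bar K=\mathbb E_pK,\qquad \xi=K-\bar K,\qquad \bar W=\bar K(\mathbf I-Q\bar K)^{-1},$$
so that $K_{\bar W}=\bar K$. We write $\bar A,\bar F,B,u,v$ for $A_\omega,F_\omega,G_\omega,u_\omega,v_\omega$ at $\omega=\bar W$. Thus $u$ and $v$ are the rescaled g-weights and residuals of a weighted census regression.

Finally, define on $N\times N$ matrices the deterministic maps
$$\mathcal S(M)=\mathbb E_p[\xi M\xi],\qquad \mathcal J(M)=B\,\mathcal S(M)B,\qquad \mathcal L=\sum_{j\ge1}\mathcal J^j,\qquad \mathcal C(M,M')=\mathbb E_p[\operatorname{tr}(\xi M)\operatorname{tr}(\xi M')].$$

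The choice of $\bar W$ is the coherent potential approximation of Soven (1967). Niu et al. (2025) use a scalar self-consistent equation of the same kind. The map $\mathcal J$ plays the role of the entrywise square of the hat matrix in Cattaneo et al. (2018) and Lu et al. (2023).

## 3 Bias: Model-assisted estimation

Consider a sequence of populations and designs with $n\to\infty$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^aZ$ w.h.p. for every $a>0$, uniformly in all indices. For deterministic quantities this means $|Y|\le n^{o(1)}Z$. For vectors and matrices it is meant entrywise.

**(H1)** The samples $S_i=S\cap U_i$ are independent and $|S_i|\le C$. Moreover $cf\le\pi_k\le Cf$, $\pi_{kl}\ge c\pi_k\pi_l$ and $N\le n^C$.

**(H2)** The matrix $Q$ satisfies $Q_{kk}\le C$, $B\prec\delta$ and $u\prec1$.

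**(H3)** $v\prec1$.

Condition (H1) does not bound the block sizes or specify the algorithm used within a block. It covers Poisson sampling of units or clusters, with or without subsampling, and stratified multistage sampling with a bounded sample size per stratum. The sampling fraction may or may not vanish.

Condition (H2) involves only the frame and the design. On the diagonal blocks it says that the guess $Q$ is self-consistent. Off them it says that the census hat matrix is evenly spread. Condition (H3) is the only restriction on $y$.

**Proposition 3.1.** *Assume (H1).*

*i) Let $p\le(1-c)n$, and let the non-intercept columns of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is block-diagonal and $c\mathbf I\preceq\Sigma\preceq C\mathbf I$. Let $y=X\beta+\epsilon$, where $\epsilon\prec1$ and the pairs $(X_i,(\epsilon_k)_{k\in U_i})$ are independent across blocks. Then (H2) and (H3) hold, with $\prec$ referring to the law of the population, for $Q=\tau\Sigma$ and $\tau$ solving $\operatorname{tr}(Q\bar K)=p$.*

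*ii) If $Q$ satisfies (H2) and (H3), so does every deterministic block-diagonal $Q'\succeq0$ with $Q'-Q\prec\delta$.*

*Proof.* See Appendix A.2. ∎

In part i), $\epsilon_k$ may be any bounded function of the covariates of its block, so the linear model may be false.

Let $(u^*,v^*)$ be Gaussian and independent of $S$, with mean $(u,v)$ and
$$\operatorname{Cov}(\phi^*,\psi^*)=\mathcal L(\phi\psi^\top),\qquad \phi,\psi\in\{u,v\}.$$
This is a valid covariance because $\mathcal L$ is a sum of maps of the form $M\mapsto\mathbb E[RMR^\top]$. The sum converges by Lemma 2. Put $s=\mathcal L(vu^\top)$ and $m=vu^\top+s$.

**Result 3.1.** *Assume (H1)–(H3).*

*i) The event $\mathcal E$ holds w.h.p., and*
$$h_{kk}=(QK)_{kk}+O_\prec(\delta),\qquad X_iA_{-i}^{-1}X_i^\top=Q_i+O_\prec(\delta).$$

*ii) The design variance is $\mathbb V_p(\widehat\mu_{greg})=\mathcal V+O_\prec(n^{-3/2})$, where*
$$n^2\mathcal V=\mathcal C(m,m)+u^\top\mathcal S\big(\mathcal L(vv^\top)\big)u+u^\top\mathcal S(s)v.\tag{2}$$

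*iii) Let $\widehat V$ be any of the four estimators (1). Obtain $\widehat V^*$ from it by replacing $\widehat\epsilon$, $g$ and $h_{kk}$ with $(\mathbf I-QK)v^*$, $(\mathbf I-QK)u^*$ and $(QK)_{kk}$. Then*
$$\widehat V=\mathbb E[\widehat V^*]+O_\prec(n^{-3/2}).$$

*Proof.* See Appendix A.1. ∎

When $n\mathcal V\ge c$, the bias factor of $\widehat V$ is therefore $\mathbb E[\widehat V^*]/\mathcal V$, up to $O_\prec(\delta)$. Given $\mathcal L$, computing it requires only Gaussian moments of order at most four and averages over single blocks. By part i), the leverage of a unit may depend, even in the limit, on which other units of its block are selected.

**Remark 3.1.** Under Poisson sampling only diagonals matter. Put $\kappa_k=Q_{kk}/(\pi_k/f+Q_{kk})$, $J_{kl}=B_{kl}^2\mathbb V_p(K_{ll})$ and $L=\sum_{j\ge1}J^j$. With entrywise products, let
$$M^u=u^2+L(u^2),\quad M^v=v^2+L(v^2),\quad s=L(uv),\quad R=M^uM^v+4uvs+2s^2.$$
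Writing $\langle z_k\rangle=N^{-2}\sum_k(\pi_k^{-1}-1)z_k$, Result 3.1 gives
$$\mathcal V=\big\langle(1-\kappa_k)^2(u_k^2M_k^v+3u_kv_ks_k+s_k^2)\big\rangle.$$
The limits of $\widehat V_{\rm tay},\widehat V_g,\widehat V_{\rm jack},\widehat V_{\rm loo}$ are, respectively,
$$\langle(1-\kappa_k)^2M^v_k\rangle,\qquad\langle(1-\kappa_k)^4R_k\rangle,\qquad\langle(1-\kappa_k)^2R_k\rangle,\qquad\langle M_k^v\rangle.$$

For comparison with earlier work, let (M) denote the model $y=X\beta+\epsilon$ with independent centred errors, whose variances are bounded below and whose moments of every order are uniformly bounded. The variances may be unequal.

**Corollary 3.1.** *Consider Bernoulli sampling with $f,\kappa\le1-c$ and $N\le n^C$. Let $P=X(X^\top X)^{-1}X^\top$ and $e=(\mathbf I-P)y$. Assume*
$$P-(p/N)\mathbf I\prec\sqrt n/N,\tag{3}$$
*$e\prec1$ and $e^\top e\ge cN$. Then (H2) and (H3) hold with $Q=\kappa(1-\kappa)^{-1}\mathbf I$, and $h_{kk}-\kappa\prec\delta$ on $S$. Put $r=(1-f\kappa)/(1-\kappa)$ and $\vartheta_j=e^\top L^je/e^\top e$. Up to $O_\prec(\delta)$,*
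$$\frac{\widehat V_{\rm loo}}{\mathbb V_p(\widehat\mu_{greg})}=\frac r{r+3\vartheta_1+\vartheta_2},\qquad \frac{\widehat V_{\rm jack}}{\mathbb V_p(\widehat\mu_{greg})}=\frac{r^2+4\vartheta_1+2\vartheta_2}{r+3\vartheta_1+\vartheta_2}.\tag{4}$$
*The ratios for $\widehat V_{\rm tay}$ and $\widehat V_g$ are these two multiplied by $(1-\kappa)^2$.*

*i) Under (M), the conditions on $e$ hold with probability tending to one, and $\vartheta_1,\vartheta_2\to0$ in probability.*

*ii) The first ratio in (4) is at least $r/(r^2+2r-2)-o(1)$. Some populations attain this bound, with $\vartheta_j=(r-1)^j+o(1)$.*

*Proof.* See Appendix A.3. ∎

When $f\to0$, part i) gives the factors $(1-\kappa)^2$, $1-\kappa$, $(1-\kappa)^{-1}$ and $1$ of Eustache et al. (2025) and Bouhadra and Dagdoug (2026). They now describe the estimators themselves, rather than their model expectations.

Part ii) shows that (H1S) does not justify those factors without the model. In the extremal population with $\kappa=1/2$ and $f\to0$, $\widehat V_{\rm loo}$ recovers one third of the variance. The adjusted estimators $\widehat V_g/(1-\kappa)$ and $(1-\kappa)\widehat V_{\rm jack}$ recover a fraction $(3r^2-2)/\{r(r^2+2r-2)\}$, which tends to zero as $\kappa\to1$.

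The design matters even when the model is correct.

**Corollary 3.2.** *Assume (M) with identically distributed errors, $f\to0$ and $N\le n^C$.*

*i) Draw a Bernoulli sample of clusters, each consisting of $b\ge2$ units with the same covariates, $b$ fixed. Assume $b\kappa\le1-c$ and that the frame of clusters satisfies (3). Then*
$$\frac{\widehat V_{\rm jack}}{\mathbb V_p(\widehat\mu_{greg})}=\frac{1-b\kappa}{(1-\kappa)^2}+o_{\mathbb P}(1),$$
*and the leading term is below one for $\kappa>0$.*

*ii) Fix $\kappa_1,\kappa_2\in(0,1)$, with mean $\bar\kappa$. There is a frame satisfying (3) such that, under Poisson sampling with probability $p/(N\kappa_h)$ in half $h$ of the population,*
$$\frac{\widehat V_{\rm loo}}{\mathbb V_p(\widehat\mu_{greg})}\xrightarrow{\ \mathbb P\ }(1-\bar\kappa)^2\,\frac{\sum_h\kappa_h/(1-\kappa_h)}{\sum_h\kappa_h(1-\kappa_h)}.$$

*Proof.* See Appendix A.3. ∎

Part i) reverses the sign of the jackknife bias; see Kennel and Valliant (2019) for leverage adjustments in cluster samples. In part ii), the limit is $20/9$ for $(\kappa_1,\kappa_2)=(1/4,3/4)$. Bouhadra and Dagdoug (2026) asked whether the cancellation that validates $\widehat V_{\rm loo}$ survives unequal probabilities. In general it does not.

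## 4 A bias-adjusted variance estimator

Suppose that the covariates are known on the frame. Let $\widehat u=(\mathbf I+QW)g$ and $\widehat v=(\mathbf I+QW)\widehat\epsilon$, which are observed on $S$. For $k\sim l$ put
$$\widehat M_{kl}=\frac{I_kI_l}{\pi_{kl}}\widehat v_k\widehat v_l,\qquad \widehat m_{kl}=\frac{I_kI_l}{\pi_{kl}}\widehat v_k\widehat u_l,$$
and set the other entries to zero. With $\widehat s=\mathcal J(\widehat m)$, define
$$\widehat V_{\rm adj}=\frac1{n^2}\Big[u^\top\mathcal S(\widehat M)u+\operatorname{tr}\{\mathcal S(\widehat s)(\widehat m-\widehat s)\}+\mathcal C(\widehat s,2\widehat m-\widehat s)\Big].\tag{5}$$

**Result 4.1.** *Under (H1)–(H3), $\widehat V_{\rm adj}=\mathbb V_p(\widehat\mu_{greg})+O_\prec(n^{-3/2})$. If $n\mathcal V\ge c$, its relative error is $O_\prec(n^{-1/2})$.*

*Proof.* See Appendix A.4. ∎

The estimator depends on $y$ only through the sample residuals. To obtain $Q$, draw an independent artificial sample from the frame with the same design, and take $Q_i=X_iA_{-i}^{-1}X_i^\top$ for that sample. By Result 3.1 i) and Proposition 3.1 ii), this choice is valid whenever some choice is.

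## 5 Final remarks

The high-dimensional bias of the classical estimators depends on the design and on how the residuals align with the squared hat matrix. No function of $p/n$ alone can correct it.

Our conditions on the covariates and residuals are stronger than those behind the model-expectation formulas of Eustache et al. (2025). Condition (H1) excludes simple random sampling from a single large stratum. We have not treated imputation, the design bias of the point estimator, or the finite-sample behavior of (5), which is not guaranteed to be nonnegative.

# Appendices

## A Proofs

The following conventions also apply in Appendix B. Except in the proof of Proposition 3.1 i), we change the basis of the covariates so that $\bar A=\mathbf I$. For a block-diagonal $\Theta$, the block $\Theta_i$ is padded with zeros when needed. The columns of $G$ and $B$ are $G_l$ and $B_l$.

**Interpolation.** Let $\alpha\in\{0,\alpha_0\}$, where $\alpha_0$ is a small constant. Let the $\chi_i$ be independent Bernoulli$(1-\alpha)$ variables, independent of $S$. We extend the definition of $\xi$, and hence of $\mathcal S,\mathcal J,\mathcal L,\mathcal C$, to
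$$\xi_i=t\{\chi_iK_i/(1-\alpha)-\bar K_i\},\qquad 0\le t\le1.$$
Let $\omega$ be given by $K_\omega=\bar K+\xi$, and write $G=G_\omega$, $\widehat u=u_\omega$, $\widehat v=v_\omega$. The actual sample corresponds to $\alpha=0$, $t=1$. For $t\le t_1:=1-n^{-10}$ we always have $A_\omega\succeq cn^{-10}\mathbf I$. All variables are then polynomially bounded, so $\prec$ passes to expectations.

A *field* is a vector $\phi=(\mathbf I+B\xi)^{-1}\bar\phi=\bar\phi-G\xi\bar\phi$, where $\bar\phi\prec1$ is deterministic. By Lemma 1, $\widehat u$, $\widehat v$ and $\sqrt nG_l$ are fields.

**Norms.** Primes on $I_k$ and $\xi$ denote an independent copy. Put $\varpi_k=\pi_k+I_k+I_k'$ and $w_i=\sum_{k\in U_i}\varpi_k$. Then $w_i\le C$ and $\sum_iw_i\prec n$. Define
$$\|\phi\|_i^2=\sum_{k\in U_i}\varpi_k\phi_k^2,\qquad\|\phi\|^2=\sum_i\|\phi\|_i^2.$$
A block-diagonal $\Theta$ is *local* if its $k$th absolute row and column sums are $\prec\varpi_k$. In that case $\phi^\top\Theta_i\psi\prec\|\phi\|_i\|\psi\|_i$. If $\Theta,\widetilde\Theta$ are local and $E^i\prec\theta$, then $\sum_i\Theta_iE^i\widetilde\Theta_i$ is $\theta$ times a local matrix.

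Since $|\xi_{kl}|\le C(I_kI_l+\pi_{kl})$ for $k\sim l$, and $\sum_{l\sim k}\pi_{kl}\le C\pi_k$, the matrix $\xi$ is local. Also $\mathcal S(M)=\sum_i\mathbb E[\xi_iM\xi_i]$ is block-diagonal, with
$$|\mathcal S(M)_{kl}|\le C\pi_{kl}\max_{a,b}|M_{ab}|,\qquad \sum_{k,l}|\mathcal S(M)_{kl}|\le C\sum_{a\sim b}\pi_{ab}|M_{ab}|.\tag{6}$$

**Changing one block.** The superscript $[i]$ sets $\xi_i=0$. The superscript $(i)$ replaces block $i$ by its copy. Put $\nabla_iZ=Z^{(i)}-Z$ and $\Delta_i=\xi_i'-\xi_i$. For every field, Lemma 1 gives
$$\nabla_i\phi=-G\Theta_i\phi,\qquad \phi^{[i]}-\phi=G^{[i]}\xi_i\phi=G\Xi_i\phi,\qquad \xi_i\phi^{[i]}=\Xi_i\phi,\tag{7}$$
where $\Theta_i=\Delta_i-\Delta_iG^{(i)}\Delta_i$ and $\Xi_i=\xi_i+\xi_iG^{[i]}\xi_i=\xi_i+\xi_iG\Xi_i$.

**Concentration.** Theorem 2 of Boucheron et al. (2005) and Jensen's inequality give, for $q\ge2$,
$$\|(Z-\mathbb EZ)_+\|_{L^q}\le\sqrt{3q}\,\Big\|\Big\{\sum_j(Z-Z^{(j)})_+^2\Big\}^{1/2}\Big\|_{L^q}.\tag{8}$$
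In particular, $\sum_j(\nabla_jZ)^2\prec\theta^2$ implies $Z-\mathbb EZ\prec\theta$.

### A.1 Proof of Result 3.1

By Lemma 4, $\mathcal E$ holds w.h.p., and Lemmas 3 and 5 apply at $\alpha=0$, $t=t_1$. By Lemmas 1 and 2, moving from $t_1$ to $1$ changes $G$, the fields and the Gaussian covariances by $O_\prec(n^{-9})$. On $\mathcal E$, the difference $\widehat\mu_{greg}-t_x^\top\beta_{\bar W}/N$ is polynomially bounded. We may therefore compute moments at $t_1$, without conditioning on $\mathcal E$.

**Statement i).** At $t=1$ we have $XA^{-1}X^\top W=QK+F_W^{-1}GK$, and $G\prec\delta$. This gives the leverages.

Let $G^0$ correspond to the weights $W$ with block $i$ removed. Its $i$th diagonal block is $X_iA_{-i}^{-1}X_i^\top-Q_i$, which is $\prec1$ by Lemma 4. Lemma 1 gives $G^0=G+GK_iG^0$, so that block is $\prec\delta$.

**Statement ii).** Let $T=u^\top\xi\widehat v$. By Lemma 1, $T$ equals $n\widehat\mu_{greg}$ minus a constant at $t=1$, and
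$$T-T^{[i]}=\widehat u^{[i]\top}\xi_i\widehat v=\widehat u^\top\xi_i\widehat v+O_\prec(\delta w_i).\tag{9}$$
Likewise $\nabla_iT\prec w_i$, so $T-\mathbb ET\prec\sqrt n$. Put
$$T_0=\sum_iu^\top\xi_i\widehat v^{[i]},\qquad T_1=-\sum_iu^\top\xi_iG\xi_i\widehat v.$$
Then $\mathbb ET_0=0$. By (7) and $G^{[i]}-G\prec\delta^2$, we have $T=T_0+T_1+O_\prec(1)$.

We show that $T_1$ is almost linear in $\xi$. From (7),
$$\nabla_jT_1=\operatorname{tr}(\Delta_j\widehat\sigma)+z^\top\Theta_j\widehat v+O_\prec(\delta w_j),$$
where
$$\widehat\sigma_{ab}=\sum_i(u^\top\xi_iG_a)(G_b^\top\xi_i\widehat v),\qquad z=G\sum_i\xi_iG\xi_iu.$$
Lemma 2 gives $\|z\|\prec\delta\|u\|\prec1$. Each $n\widehat\sigma_{ab}$ is a block polynomial in the sense of Lemma 5, so $\widehat\sigma=\sigma+O_\prec(\delta)$ with $\sigma=\mathbb E\widehat\sigma\prec1$. Applying (8) to $T_1-\operatorname{tr}(\xi\sigma)$ yields
$$T-\mathbb ET=T_0+\operatorname{tr}(\xi\sigma)+O_\prec(1).\tag{10}$$

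If $Y_i$ is centred given the other blocks, then $\operatorname{Cov}(Y_i,T)=\mathbb E[Y_i(T-T^{[i]})]$. We combine this with (9) and Lemma 5. For deterministic $M\prec1$, up to $O_\prec(\sqrt n)$,
$$\operatorname{Cov}(\operatorname{tr}\xi M,T)=\mathcal C(M,m),\qquad \operatorname{Cov}(\operatorname{tr}\xi M,T_0)=\mathcal C(M,vu^\top),$$
$$\operatorname{Cov}(T_0,T)=\sum_i\mathbb E[(u^\top\xi_iv^*)(u^{*\top}\xi_iv^*)]=\mathcal C(vu^\top,m)+u^\top\mathcal S(\mathcal L(vv^\top))u+u^\top\mathcal S(s)v.$$
The covariance of (10) with $\operatorname{tr}\xi m$ gives $\mathcal C(\sigma,m)=\mathcal C(m,m)-\mathcal C(vu^\top,m)+O_\prec(\sqrt n)$. The covariance of (10) with $T$ then gives (2).

**Statement iii).** Only pairs $k\sim l$ contribute to (1). We have $\widehat\epsilon=(\mathbf I-QK)\widehat v$ and $g=(\mathbf I-QK)\widehat u$. On $S$, $1-(QK)_{kk}=K_{kk}/W_{kk}\ge c$. Replacing $h_{kk}$ by $(QK)_{kk}$ therefore changes $n^2\widehat V$ by $O_\prec(\sqrt n)$. What remains is a block polynomial with bounded coefficients supported on the sample, and Lemma 5 applies. ∎

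### A.2 Proof of Proposition 3.1

**Statement i).** The function $\tau\mapsto\mathbb E_p\operatorname{tr}(QK)$ is continuous, vanishes at zero and is at least $nc\tau/(1+c\tau)$. Hence a solution $\tau\le C$ exists, and $cf\mathbf I\preceq\bar W\preceq Cf\mathbf I$.

An $a\times b$ standard Gaussian matrix has least singular value at least $\sqrt a-\sqrt b-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Delete block $i$, which has $O(N/n)$ rows. Multiply by $\Sigma^{-1/2}$ and rotate the first column onto the first axis. The result is block triangular. Its first entry is at least $c\sqrt N$, its first row has norm $O(\sqrt N)$ w.h.p., and its other diagonal block is standard Gaussian. Hence $\|\bar A_{-i}^{-1}\|_{op}\le C/n$ w.h.p.

Let $\widetilde Q_i=X_i\bar A_{-i}^{-1}X_i^\top$ and $\tau'=\operatorname{tr}\bar A^{-1}$. Then $\tau'\le C$ w.h.p. and $\operatorname{tr}\bar A_{-i}^{-1}-\tau'\prec1/n$. The Hanson–Wright inequality states that $z^\top Mz-\operatorname{tr}M\prec\|M\|_F$ for standard Gaussian $z$. Applied conditionally on the other blocks, it gives $\widetilde Q=\tau'\Sigma+O_\prec(\delta)$.

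For block-diagonal $D\succeq0$, put $K_D=\bar W(\mathbf I+D\bar W)^{-1}$ and $\Psi(D)=\operatorname{tr}(DK_D)$. The Woodbury identity and the choice of $\tau$ give $\Psi(\widetilde Q)=p=\Psi(\tau\Sigma)$. The gradient of $\Psi$ is $K_D-K_DDK_D$, and
$$K_D=\bar W-\bar W(D-DK_DD)\bar W,\qquad 0\preceq D-DK_DD\preceq D.$$
The absolute row sums of $\bar W$ are $O(f)$ by Lemma 2 a). For $D\prec1$, those of the gradient are therefore $\prec f$. Thus $\Psi(\tau'\Sigma)=p+O_\prec(\sqrt n)$. The derivative of $x\mapsto\Psi(x\Sigma)$ is at least $cn$ on bounded intervals. It follows that $\tau'-\tau\prec\delta$, and so $\widetilde Q-Q\prec\delta$.

Let $G^0,u^0,v^0$ correspond to $\bar W$ with block $i$ removed, and let $k\in U_i$. For $l\in U_i$ we have $G^0_{kl}=(\widetilde Q-Q)_{kl}\prec\delta$. The three quantities
$$G^0_{kl}\ \ (l\notin U_i),\qquad u^0_k-f\sum_{l\in U_i}\widetilde Q_{kl},\qquad v^0_k-\epsilon_k$$
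have the form $x_k^\top z$ with $z$ independent of block $i$. Their vectors $z$ have Euclidean norms $\prec\delta$, $1$ and $1$, respectively. On block $i$, the rows of $G^0$ are thus $\prec\delta$, and $u^0,v^0\prec1$.

By Lemma 1, $B=G^0-G^0\bar K_iB$, and similarly for $u$ and $v$. Restricted to block $i$, $G^0\bar K_i$ has absolute row sums $\prec\delta$. The same bounds therefore hold for $B,u,v$.

**Statement ii).** Here primes refer to $Q'$. From $K'-K=-K'(Q'-Q)K$ we get $(\bar K'-\bar K)_{kl}\prec\delta\pi_{kl}$. Hence $\bar F'-\bar F=\bar F'(Q'\bar K'-Q\bar K)\bar F$ has absolute row sums $\prec\delta$. Those of $\bar W'-\bar W$ are $\prec\delta f$, so $\|\bar A'-\mathbf I\|_{op}\prec\delta$. In Euclidean norm, $|x_k|\le C$, $|ft_x|\le C\sqrt n$, and
$$|\beta_{\bar W'}-\beta_{\bar W}|=|\bar A'^{-1}X^\top(\bar W'-\bar W)\bar F^{-1}v|\prec1.$$
Substituting in the definitions gives $B'-B\prec\delta$, $u'-u\prec1$ and $v'-v\prec1$. ∎

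### A.3 Proofs of Corollaries 3.1 and 3.2

**Corollary 3.1.** With the stated $Q$, direct computation gives $\kappa_k=\kappa$ and
$$B=\frac{P-f\kappa\mathbf I}{f(1-\kappa)(1-f\kappa)},\qquad u_k=\frac1{1-\kappa},\qquad v=\frac e{1-f\kappa},\qquad J_{kl}=\frac{(1-f)\{(P-f\kappa\mathbf I)_{kl}\}^2}{f(1-f\kappa)^2}.$$
Thus (H2) and (H3) hold. Since $P^2=P$, the symmetric matrix $J$ has row sums $\rho+O_\prec(\delta)$, where $\rho=1-1/r$. Those of $L$ are then $r-1+O_\prec(\delta)$. Remark 3.1 gives (4).

Up to $o(1)$, the eigenvalues $x$ of $L$ lie in $[-\rho/(1+\rho),\,r-1]$. On this interval $1/4\le r+3x+x^2\le r^2+2r-2$. The denominator in (4) is therefore bounded away from zero, and the bound in ii) follows.

Under (M), Rosenthal's inequality bounds a linear form in $\epsilon$, in the sense of $\prec$, by the Euclidean norm of its coefficients. Since $L\prec1/N$, we obtain $e\prec1$ and $Le\prec N^{-1/2}$. Also $e^\top e$ has mean at least $c(N-p)$ and variance $O(N)$. This proves i).

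For attainment, split $U$ into two halves of size $N_0=N/2$. Choose a set $\mathcal F$ of $(p-1)/4$ integers in $[1,N_0/2)$. Besides the intercept, use the covariates $\cos(2\pi jk/N_0)$ and $\sin(2\pi jk/N_0)$, $j\in\mathcal F$, separately on each half. Then $P_{kl}=1/N$ across halves, while within a half
$$P_{kl}=\frac1N+\frac2{N_0}\sum_{j\in\mathcal F}\cos\frac{2\pi j(k-l)}{N_0}.$$
The diagonal is $p/N$. For $k\ne l$, the cosine averages to $O(1/N)$ over all admissible $j$. Hoeffding's inequality for sampling without replacement and a union bound show that a uniformly random $\mathcal F$ satisfies (3) w.h.p. Fix such a set.

Let $y=1$ on one half and $y=-1$ on the other. Then $e=y$. The row sums of $J$ across halves are $O(1/n)$, so $Je=\rho e+O(1/n)$. Hence $\vartheta_j=(r-1)^j+o(1)$. ∎

**Corollary 3.2.** In i), $\widehat\mu_{greg}$ and $\widehat V_g$ coincide with their versions for the population of cluster means, whose dimension ratio is $b\kappa$. By Corollary 3.1, the ratio for $\widehat V_g$ is $1-b\kappa+o_{\mathbb P}(1)$. A unit's leverage is that of its cluster divided by $b$, namely $\kappa+O_\prec(\delta)$. The claim follows.

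In ii), use the frame just constructed, with $Q_{kk}=\pi_k\kappa_h/\{f(1-\kappa_h)\}$ on half $h$. Then $\bar F=(1-p/N)^{-1}\mathbf I$ and $\bar W_{kk}=f(1-\kappa_h)/(1-p/N)$. The columns of $X$ remain orthogonal under these weights. This gives $B\prec\delta$ and $u_k=1/(1-\bar\kappa)$.

The row and column sums of $J$ are $\kappa_h+o(1)$ within half $h$ and $O(1/n)$ across halves. The map $\epsilon\mapsto\bar F^{-1}v$ differs from the identity by a bounded matrix of rank $p=o(N)$. As above, $v\prec1$ and $s\prec N^{-1/2}$. The mean of $M_k^v$ over half $h$ tends in probability to $\mathbb E\epsilon_1^2/(1-\kappa_h)$. Since $1/\pi_k\propto\kappa_h$, Remark 3.1 gives the limit. ∎

### A.4 Proof of Result 4.1

Let $M=vv^\top+\mathcal L(vv^\top)$. We have $s=\mathcal J(m)$, $vu^\top=m-s$ and $u^\top\mathcal S(vv^\top)u=\mathcal C(m-s,m-s)$. Hence $\mathcal V$ is exactly (5) with $M,m,s$ in place of $\widehat M,\widehat m,\widehat s$.

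For deterministic $\theta_{kl}\prec\pi_{kl}$, Lemma 5 gives
$$\sum_{k\sim l}\theta_{kl}(\widehat m_{kl}-m_{kl})\prec\sqrt n,\tag{11}$$
and likewise for $\widehat M$. Each entry of $n(\widehat s-s)$ has this form, so $\widehat s-s\prec\delta$. Replacing $\widehat s$ by $s$ in the bracket of (5) costs $O_\prec\{\delta\sum_{k\sim l}\pi_{kl}(1+|\widehat m_{kl}|)\}=O_\prec(\sqrt n)$. The remaining errors have the form (11). ∎

## B Technical lemmas

**Lemma 1.** *Let $A_\omega$ and $A_{\omega'}$ be invertible, and put $D=K_\omega-K_{\omega'}$. Then*
$$G_\omega=G_{\omega'}-G_{\omega'}DG_\omega,\qquad u_\omega=u_{\omega'}-G_{\omega'}Du_\omega,\qquad v_\omega=v_{\omega'}-G_{\omega'}Dv_\omega,$$
*and $ft_x^\top(\beta_\omega-\beta_{\omega'})=u_{\omega'}^\top Dv_\omega$.*

*Proof.* Given $(h,z,b)$, consider the linear system
$$\phi=z+Qq-X\beta,\qquad X^\top q=b,\qquad q=K_\omega\phi-h.$$
Its unique solution is
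$$\beta=A_\omega^{-1}(X^\top\omega z-X^\top F_\omega^\top h-b),\qquad\phi=F_\omega(z-Qh-X\beta).$$
The data $(h,0,0)$, $(0,0,ft_x)$ and $(0,y,0)$ give $\phi=G_\omega h$, $u_\omega$ and $v_\omega$. A solution for $\omega$ is a solution for $\omega'$ with $h$ replaced by $h-D\phi$. The four identities follow by linearity. ∎

**Lemma 2.** *Assume (H1) and $Q_{kk}\le C$, and let $\alpha_0$ be small. The following hold uniformly in $t$.*

*a) We have $K_\omega\preceq\omega\preceq CK_\omega$, and the absolute row sums of $\omega$ are at most $C$ times those of $K_\omega$. The entries of $F_\omega Q$ are bounded. The operators $F_\omega^{\pm1}$ are bounded for the maximum norm and for $\|\cdot\|$.*

*b) Under (H2), $|x_k|\le C$. If moreover $\|A_\omega^{-1}\|_{op}\prec1$, then $G\prec1$, $\|G_l\|\prec1$, and $\|G\Theta\phi\|\prec\|\phi\|$ for local $\Theta$ and all vectors $\phi$. In particular these bounds hold for $B$.*

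*c) Under (H2), $\max_{k,l}|\mathcal J^j(M)_{kl}|\le C(1-c)^j\max_{k,l}|M_{kl}|$ for large $n$.*

*Parts a) and b) also hold after the operations $[i]$ and $(j)$.*

*Proof.* a) The blocks of $Q_S$ have bounded size and entries. Hence $cW\preceq K\preceq W$ and $Q^{1/2}KQ^{1/2}\preceq(1-c)\mathbf I$. By convexity, the last bound holds for $K_\omega$ with a smaller $c$. Thus $\omega=K_\omega(\mathbf I-QK_\omega)^{-1}$ lies between $K_\omega$ and $CK_\omega$, and $0\preceq F_\omega Q\preceq CQ$. The other claims follow from $\omega=K_\omega+K_\omega(F_\omega Q)K_\omega$ and $w_i\le C$.

b) We have
$$XA_\omega^{-1}X^\top=F_\omega^{-1}(G+F_\omega Q)F_\omega^{-\top}.\tag{12}$$
At $t=0$ this bounds $|x_k|$. The matrix $X^\top\operatorname{diag}(\varpi)X$ has mean $\preceq C\mathbf I$ and is a sum of independent positive semidefinite matrices of norm at most $C$. By the matrix Chernoff inequality (Tropp, 2012), its norm exceeds $x$ with probability at most $p(C/x)^{cx}$ for large $x$. The norm is therefore $\prec1$. This gives the three bounds for $XA_\omega^{-1}X^\top$, and part a) transfers them to $G$.

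c) We use positivity, as is done for the matrix Dyson equation (Ajanki et al., 2019). Put $\Omega=\bar K-\bar KQ\bar K=\bar F^{-\top}\bar W\bar F^{-1}$. For $\alpha=0$ and $t=1$,
$$\Omega-\mathcal S(Q)=\mathbb E[K-KQK]\succeq cf\mathbf I,$$
because $K-KQK=KW_S^{-1}K$ on $S\times S$. Hence $cf\mathbf I\preceq\Omega\preceq f\mathbf I$ and $\mathcal S(Q)\preceq(1-c)\Omega$. Thinning adds at most $2\alpha_0f\mathbf I$ to $\mathcal S(Q)$, and $t$ multiplies it by $t^2$. The last inequality thus holds in all cases.

Expanding $(B+\bar FQ)\Omega(B+\bar FQ)=B+\bar FQ$ gives
$$B\Omega B=Q+B-B\bar KQ-Q\bar KB=Q+O_\prec(\delta).$$
By (6), $\pm\mathcal S(M)\preceq C\max|M_{kl}|\,\Omega$ for Hermitian $M$. Consequently $\mathcal S(B\Omega B)\preceq(1-c)\Omega$ for large $n$. Since $\mathcal S$ preserves order,
$$\pm\mathcal J^j(M)\preceq C(1-c)^{j-1}\max|M_{kl}|\,B\Omega B.$$
The diagonal of $B\Omega B$ is bounded, which proves the claim for Hermitian $M$. A general $M$ is $M_1+\mathrm iM_2$ with $M_1,M_2$ Hermitian. ∎

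The next lemma follows the self-improvement and continuity scheme of local laws in random matrix theory, from which the notation $\prec$ is also taken (Erdős et al., 2013).

**Lemma 3.** *Assume (H1) and (H2), and let $t_0\le t_1$. Suppose that $\|A_\omega^{-1}\|_{op}\prec1$ uniformly in $t\le t_0$, also after the operations $[i]$ and $(j)$. Then $G\prec\delta$ uniformly in $t\le t_0$.*

*Proof.* By Lemma 2, the matrices $\Theta$ and $\Xi$ in (7) are local. Put $\Lambda=\max_{k,l}|G_{kl}|$ and write
$$G=B-Y+B(\Xi-\xi)G,\qquad Y=B\Xi G=\sum_iB\xi_iG^{[i]}.\tag{13}$$

*Step 1: $Y\prec\delta$.* Fix $k,l$, and write $Z=Y_{kl}=\sum_iZ_i$. Each $Z_i$ is centred given the other blocks. As in Chatterjee (2007), exchanging a block with its copy gives, for integer $q\ge1$,
$$\mathbb EZ^{2q}=\tfrac12\sum_j\mathbb E[\nabla_jZ_j\,\nabla_j(Z^{2q-1})]\le(2q-1)\,\mathbb E\Big[Z^{2q-2}\sum_j|\nabla_jZ_j||\nabla_jZ|\Big].\tag{14}$$
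Suppose $Y\prec\theta$ with $\delta\le\theta\le1$; this holds for $\theta=1$. By (7), $\nabla_jZ_j\prec\delta\|G_l\|_j$ and
$$\nabla_jZ=\nabla_jZ_j-\{(Y-B\Xi_jG)\Theta_jG\}_{kl}+\sum_{i\ne j}B_k^\top\xi_i(\nabla_jG^{[i]})\xi_iG_l^{(j)}.$$
The second term is $\prec\theta\|G_l\|_j$.

Let $\gamma_{ij}=\sum_{a\in U_i,b\in U_j}\varpi_a\varpi_bG_{ab}^2$. This symmetric array has row sums $\prec1$. By (7), the same sum formed with $G^{[i]}$ is $\prec\gamma_{ij}$, and $\|G_l^{(j)}\|_i\prec\|G_l\|_i+\|G_l\|_j$. Since $\nabla_jG^{[i]}=-G^{[i]}\Theta_j^{[i]}G^{[i]}$, the third term is
$$\prec\delta\sum_i\gamma_{ij}(\|G_l\|_i+\|G_l\|_j).$$
Using $2ab\le a^2+b^2$, we obtain $\sum_j|\nabla_jZ_j||\nabla_jZ|\prec\delta\theta$. Hölder's inequality in (14) gives $Y\prec\sqrt{\delta\theta}$. Iterating any fixed number of times proves $Y\prec\delta$.

*Step 2: a gradient bound.* The matrix $\Xi-\xi$ is $\Lambda$ times a local matrix. Each column of the last term in (13) therefore has entries and norm $\prec\Lambda$. Hence $\sum_k\varpi_kG_{kl}^4\prec\delta^2+\Lambda^4$, and
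$$\sum_j(\nabla_jG_{kl})^2\prec\sum_j\|G_k\|_j^2\|G_l\|_j^2\prec\delta^2+\Lambda^4.\tag{15}$$

*Step 3: if $\Lambda\prec\theta:=\sqrt\delta$, then $\Lambda\prec\delta$.* Let $M=\mathbb EG$. By (8) and (15), $G-M\prec\delta$. By (7), also $G^{[i]}-M\prec\delta$. Since $\mathbb EY=0$,
$$M-B=\sum_i\mathbb E[B\xi_iG^{[i]}\xi_iG],\qquad \sum_k\pi_k(M-B)_{kl}^2\prec\theta^2.$$
In the first sum, replace $G^{[i]}$ by $M$ and the last $G$ by $G^{[i]}$. Integrate over $\xi_i$, and then restore the last $G$. Each replacement inserts $\delta$ times a local matrix between $B$ and $G$, so it costs $O_\prec(\delta)$. Thus
$$M=B\mathcal S(M)M+O_\prec(\delta)=\mathcal J(M)+O_\prec(\delta).$$
The second equality uses $M\prec\theta$, (6) and the bound on $M-B$. Lemma 2 c) gives $M\prec\delta$.

*Step 4: continuity.* Let $Z_t=\min(\Lambda,\theta)$. If $Z_t>Z_t^{(j)}$ for some $j$, then $\Lambda^{(j)}<\theta$. By (7) with the two copies exchanged, $\Lambda\le\theta+O_\prec(\theta^2)$ in that case. Applying (15) at a pair attaining $\Lambda$ gives $\sum_j(Z_t-Z_t^{(j)})_+^2\prec\delta^2$. By (8), $(Z_t-\mathbb EZ_t)_+\prec\delta$ uniformly in $t$.

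Therefore, uniformly over those $t$ with $\mathbb EZ_t\le\theta/2$, we have $\Lambda<\theta$ w.h.p. Step 3 then gives $\Lambda\prec\delta$, so $\mathbb EZ_t\le\theta/4$ for large $n$. The function $t\mapsto\mathbb EZ_t$ is continuous and is $\prec\delta$ at zero. It cannot cross $(\theta/4,\theta/2]$, which proves the lemma. ∎

The next proof uses a resolvent potential, in the spirit of Srivastava and Vershynin (2013).

**Lemma 4.** *Assume (H1) and (H2), and let $\eta=\exp\{-(\log n)^{2/3}\}$. With high probability, $A\succeq\eta\mathbf I$, even after deleting any two blocks. Consequently Lemma 3 applies with $\alpha=0$ and $t_0=t_1$.*

*Proof.* Let $\alpha$ now vary in $[\alpha_0/2,\alpha_0]$. Put $H=\sum_i\chi_iX_i^\top W_iX_i$ and $R=(H+\eta\mathbf I)^{-1}$. Let $R_i$ be $R$ with $\chi_i=0$.

For $\alpha=\alpha_0$ and $t\le1-\eta$ we always have $A_\omega\succeq c\eta\mathbf I$, and $\eta^{-1}\prec1$. So Lemma 3 applies. At $t=1-\eta$ we have $A_\omega\preceq C(H+\eta\mathbf I)$. By (12), $\max_kx_k^\top Rx_k\le C$ w.h.p. The event $\chi_i=0$ has probability $\alpha_0$ and is independent of $R_i$. Hence
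$$\mathcal E_i=\{\max_kx_k^\top R_ix_k\le C\}$$
holds w.h.p. By monotonicity, it does so uniformly in $\alpha\le\alpha_0$.

Let $\nu=\lceil\sqrt{\log n}\rceil$ and $\Phi(\alpha)=\mathbb E\operatorname{tr}(\eta R)^\nu$. Differentiating the product measure gives
$$\Phi'(\alpha)=\sum_i\mathbb E\big[\operatorname{tr}(\eta R_i)^\nu-\operatorname{tr}(\eta R_i^+)^\nu\big],$$
where $R_i^+$ is $R$ with $\chi_i=1$. Every summand is nonnegative.

If $0\preceq M'\preceq M$, Jensen's inequality in an eigenbasis of $M'$ gives $\operatorname{tr}M'^\nu\le\operatorname{tr}(M'M^{\nu-1})$. On $\mathcal E_i$, the Woodbury identity gives $R_i-R_i^+\succeq cR_iX_i^\top W_iX_iR_i$. Averaging over $S_i$, we obtain
$$\Phi'(\alpha)\ge\frac c\eta\sum_i\mathbb E\big[1_{\mathcal E_i}\,f\operatorname{tr}\{X_i(\eta R_i)^{\nu+1}X_i^\top\}\big].\tag{16}$$

We next replace $R_i$ by $R$. Let $Z=(W_i+f\mathbf I)^{1/2}X_i$ and $q_j=\operatorname{tr}(ZR_i^{j+1}Z^\top)$. On $\mathcal E_i$ we have $q_0\le C$. Hölder's inequality gives $q_j\le q_0^{1-j/\nu}q_\nu^{j/\nu}$ for $j\le\nu$.

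Write $R=R_i-R_iZ^\top DZR_i$, where $\|D\|_{op}\le1$, and expand $\operatorname{tr}(ZR^{\nu+1}Z^\top)$. Each of the $2^{\nu+1}$ terms is bounded by a product of at most $\nu+2$ factors $q_j$ whose indices sum to $\nu$. The trace is thus at most $C^\nu q_\nu$. The mean of $q_\nu$ over $S_i$ is $2f\operatorname{tr}(X_iR_i^{\nu+1}X_i^\top)$.

Insert this comparison in (16). Use $fX^\top X\succeq c\mathbf I$ and $x^{\nu+1}\ge\sqrt\eta\,(x^\nu-\eta^{\nu/2})$ for $x\ge0$. For every $D_0$,
$$\Phi'(\alpha)\ge C^{-\nu}\eta^{-1/2}\{\Phi(\alpha)-p\eta^{\nu/2}\}-O(n^{-D_0}).$$
Here $C^{-\nu}\eta^{-1/2}\gg\log n$, $\Phi\le p$, and $p\eta^{\nu/2}$ is smaller than any power of $1/n$. Integration gives $\Phi(\alpha_0/2)=O(n^{-D_0})$.

An eigenvalue of $H$ below $\eta$ forces $\operatorname{tr}(\eta R)^\nu\ge2^{-\nu}=n^{-o(1)}$. So $H\succeq\eta\mathbf I$ w.h.p. at $\alpha=\alpha_0/2$. The event $\chi_i=\chi_j=0$ is independent of $S$ and has probability at least $\alpha_0^2/4$. On it, $H$ is dominated by $A$ without blocks $i$ and $j$. This proves the first claim. The second follows because $A_\omega\succeq c(1-t+t\eta)\mathbf I$ w.h.p., also after $[i]$ and $(j)$. ∎

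A *block polynomial* is a sum
$$Z=\sum_i\sum_{k_1,\dots,k_d\in U_i}c_{k_1\dots k_d}(S_i)\,\phi^1_{k_1}\cdots\phi^d_{k_d},$$
where $d$ is fixed and the $\phi^a$ are fields. We require that the sum of $|c|$ over tuples having $k$ in any given position be $\prec\pi_k+I_k$.

**Lemma 5.** *Assume (H1)–(H3), $\alpha=0$ and $t=t_1$. Every field is $\prec1$, and every block polynomial satisfies $Z-\mathbb EZ\prec\sqrt n$. If its fields are among $\widehat u,\widehat v$, then $\mathbb EZ=\mathbb EZ^*+O_\prec(\sqrt n)$, where $Z^*$ uses $u^*,v^*$ instead.*

*Proof.* *Step 1: fields.* Lemma 2 gives $\|\phi\|\prec\sqrt n$. Since $\nabla_j\phi_k\prec\delta\|\phi\|_j$, (8) gives $\phi-\mathbb E\phi\prec1$. Moreover,
$$\phi=\bar\phi-\sum_iB\xi_i\phi^{[i]}+\rho^\phi,\qquad\rho^\phi=B(\Xi-\xi)\phi.\tag{17}$$
The sum is centred, and $\rho^\phi$ has entries and norm $\prec\delta\sqrt n=1$. Thus $\phi\prec1$. By (7), $\nabla_i\phi$ and $\phi^{[i]}-\phi$ are $\prec\delta w_i$.

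*Step 2: concentration.* The gradient of $Z$ in $\phi^a$ is $\operatorname{diag}(\varpi)z^a$ with $z^a\prec1$. A Taylor expansion gives
$$\nabla_jZ=-\sum_a\{G\operatorname{diag}(\varpi)z^a\}^\top\Theta_j\phi^a+O_\prec(w_j).$$
The remainder includes the change of the coefficients in block $j$. By Lemma 2, $\sum_j(\nabla_jZ)^2\prec n$, and (8) applies.

*Step 3: the covariance kernel.* For $\phi,\psi\in\{\widehat u,\widehat v\}$, put $\Gamma^{\phi\psi}=B\,\mathcal S(\phi\psi^\top)G$. Here $\mathcal S$ acts as a fixed linear map. Each $n\Gamma_{kl}^{\phi\psi}$ is a block polynomial in $\phi,\psi,\sqrt nG_l$, so $\Gamma^{\phi\psi}-\mathbb E\Gamma^{\phi\psi}\prec\delta$.

Let $E=\mathcal S(\phi\psi^\top)G$ and $\Pi=\operatorname{diag}(\pi_k)$. For $a\in U_i$, define $D_{ba}=\pi_b^{-1}(E-E^{[i]})_{ba}$. By (6) and (7), $D\prec\delta^2$. Since $G=B-G\xi B$ and $\mathbb E[E^{[i]}\xi_i]=0$,
$$\mathbb E\Gamma^{\phi\psi}_{kl}-\mathcal J(\mathbb E\phi\psi^\top)_{kl}=-\mathbb E[B_k^\top\Pi D\xi B_l]\prec\delta+\mathbb E\|D^\top\Pi B_k\|.$$
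With $D_a$ the columns of $D$, Lemma 2 gives
$$\sum_k\pi_k\|D^\top\Pi B_k\|^2\le\sum_a\varpi_a\|B\Pi D_a\|^2\prec\sum_a\varpi_a\|D_a\|^2\prec n^2\delta^4=1.$$
Hence there are deterministic $\lambda_k\ge\delta$ with $\sum_k\pi_k\lambda_k\prec\sqrt n$ such that
$$\mathbb E|\rho_k^\phi|+\mathbb E\big|\Gamma_{kl}^{\phi\psi}-\mathcal J(\mathbb E\phi\psi^\top)_{kl}\big|\prec\lambda_k.\tag{18}$$

*Step 4: Gaussian moments.* Let $P$ be a monomial of fixed degree in the coordinates of $\widehat u$ and $\widehat v$. We have $\mathbb E[(B\xi_i\phi^{[i]})_kP^{[i]}]=0$ and
$$P-P^{[i]}=-\sum_{\psi,l}\Big(\frac{\partial P}{\partial\psi_l}\Big)^{[i]}(G^{[i]}\xi_i\psi^{[i]})_l+O_\prec(\delta^2w_i).$$
Multiply (17) by $P$, use this expansion, integrate over $\xi_i$, and remove the superscripts $[i]$. The total error is $\prec\delta^3\sum_iw_i\prec\delta$. The main term is $\sum_{\psi,l}\mathbb E[\Gamma_{kl}^{\phi\psi}\,\partial P/\partial\psi_l]$. With (18), this gives
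$$\mathbb E[(\phi_k-\bar\phi_k)P]=\sum_{\psi,l}\mathcal J(\mathbb E\phi\psi^\top)_{kl}\,\mathbb E\frac{\partial P}{\partial\psi_l}+O_\prec(\lambda_k).\tag{19}$$

Take $P=1$ and $P=\psi_l$. The matrix $M=\mathbb E\phi\psi^\top$ then satisfies
$$M=\bar\phi\bar\psi^\top+\mathcal J(M)+E',\qquad E'_{kl}\prec\lambda_k+\lambda_l.$$
By (6), $\mathcal J(E')\prec\delta^2\sqrt n=\delta$. Applying $\mathcal L$ and Lemma 2 c), we get $\mathcal J(M)=\mathcal L(\bar\phi\bar\psi^\top)+O_\prec(\delta)$.

Thus (19) is the moment recursion of $(u^*,v^*)$, up to $O_\prec(\lambda_k)$. By induction on the degree, a monomial at sites $k_1,\dots,k_d$ has its Gaussian expectation up to $O_\prec(\sum_a\lambda_{k_a})$.

Finally, in the $i$th term of $\mathbb EZ$, replace the fields by their $[i]$ versions, which are independent of $S_i$. Factor the expectation and restore the fields. This costs $O_\prec(\delta n)$ in total. Passing to Gaussian moments costs $O_\prec(\sum_k\pi_k\lambda_k)$. Both errors are $O_\prec(\sqrt n)$. ∎
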